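\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Long-Run $H_2$-Norm of CSVIU Systems:\\ Its Value and the Role of the Noise Law}
\author{Claude}
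\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies the long-run output power of discrete-time CSVIU (Control and State Variation Increase Uncertainty) systems driven by i.i.d.\ noise with zero mean and identity covariance. For detectable systems with a stable dynamic matrix, a theorem of do Val and Campos ties stochastic stability to a perturbed Lyapunov equation and gives a trace formula for the power. We remove both hypotheses from the analysis of the output, and we correct the formula, which lacks a term in the stationary absolute moments. If the equation has a positive semidefinite solution, the Abel and Ces\`aro means converge to the corrected value for every noise law. The converse depends on the law. When the components of the model noise are independent, a power bound uniform in the initial state implies solvability, for all systems, if and only if no component is a fair coin. Among all noise laws, independent or not, we determine exactly those for which finiteness of the power from the origin is always equivalent to convergence of the Lyapunov trace series. Gaussian noise passes both tests.
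\end{abstract}

\section{Introduction}

A linear model that is trusted only near an operating point should become less certain as the state leaves that point. The CSVIU models of \cite{doValSouto,Pedrosa} express this by a noise intensity that varies with the absolute displacement of each state component. The resulting dynamics is nonlinear, and one has to ask how much of the linear $H_2$ theory survives. We examine this question for the non-controlled system of do Val and Campos \cite{DC},
\begin{equation}\label{eq:theta}
\Theta:\quad\left\{
\begin{aligned}
x(k+1)&=Ax(k)+\bigl(\sigma_x+\bar\sigma_x\diag(|x(k)|)\bigr)\eps(k)+\sigma\omega(k),\\
y(k)&=Cx(k),\qquad x(0)=x\in\R^n .
\end{aligned}\right.
\end{equation}
Here $A,\sigma_x,\bar\sigma_x\in\R^{n\times n}$, $\sigma\in\R^{n\times r}$, and $|x|$ is taken componentwise. The vectors $w(k)=(\omega(k),\eps(k))$ are independent copies of a vector $w=(\omega,\eps)\in\R^{r+n}$ with zero mean and identity covariance. The term \emph{noise law} always refers to the law of such a vector, and $\eps$ is called the model noise.

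Put $Q=C^\top C$ and $\|x\|_Q^2=\langle x,Qx\rangle$. The mean-square output and the output power are
\[
e_k(x)=E_x\|x(k)\|_Q^2,\qquad
\cP_Q(x)=\limsup_{\kappa\to\infty}\frac1\kappa\sum_{k<\kappa}e_k(x).
\]
We call $\cP_Q(0)$ the long-run $H_2$-norm. As in \cite{DC}, for a symmetric matrix $U$ let
\[
\cZ(U)=\Diag(\bar\sigma_x^\top U\bar\sigma_x),\qquad
\cL(U)=A^\top UA+\cZ(U),\qquad
\varpi(U)=\tr\bigl(U(\sigma\sigma^\top+\sigma_x\sigma_x^\top)\bigr),
\]
where $\Diag$ keeps the diagonal part, and let $\cW_d(U)$ be the vector of diagonal entries of $2\sigma_x^\top U\bar\sigma_x$. We write $\cL^k$ for the $k$th iterate and $r_\sigma$ for the spectral radius. Two algebraic conditions will be used, the first of which implies the second.
\begin{itemize}
\item[(L)] The equation $(I-\cL)(U)=Q$ has a solution $U\succeq0$.
\item[(L$_0$)] The trace series $\sum_{k\ge0}\varpi(\cL^k(Q))$ converges.
\end{itemize}

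\paragraph{Stochastic Stability}
The next two notions carry a weight $Q$. For $Q=I$ they are those of \cite[Definitions 1.1 and 1.2]{DC}, except that a bounded shift is absorbed in the constants and the Ces\`aro limit is not assumed to exist.

\begin{definition}
For $0<\alpha<1$, system $\Theta$ is \emph{$\alpha$-stable in the weight $Q$} if $\sum_k\alpha^ke_k(x)<\infty$ for every $x$. For $\alpha\ge1$, the requirement is that $\sum_{k\le\kappa}\alpha^ke_k(x)\le c_0\|x\|^2+c_1\kappa\alpha^\kappa$ for some $c_0,c_1$, all $x$ and all $\kappa\ge1$.
\end{definition}

\begin{definition}
System $\Theta$ is \emph{stochastically stable in the weight $Q$} if $\sup_x\cP_Q(x)<\infty$. The weight is not mentioned when $Q=I$.
\end{definition}

The main theorem of \cite{DC} (Theorem 3.6 there, which builds on Theorem 2.5) assumes detectability and $r_\sigma(A)<1$. It asserts that (L) is equivalent to stochastic stability, and that the Abel and Ces\`aro means both give the power $\varpi(L)$, where $L$ solves the equation. The control problem is treated in the journal article \cite{DCjournal}; all our comparisons refer to the preprint \cite{DC}.

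Both assertions need amendment. Under (L) alone, and for every noise law, we prove that the power is
\begin{equation}\label{eq:power}
\cP^*=\varpi(L)+\int\langle\cW_d(L),|\xi|\rangle\,\nu(d\xi),
\end{equation}
where $L$ is the smallest positive semidefinite solution and $\nu$ is the invariant law of the observed part of the state. The ratio $\cP^*/\varpi(L)$ can be any positive number (Remark \ref{rem:scalar}). Moreover, a detectable system with $r_\sigma(A)=0$ can be stochastically stable although (L) fails (Remark \ref{rem:converse}).

The main task is therefore to find out when the Lyapunov test is necessary. Call a random variable a \emph{fair coin} if it equals $\pm1$ with probability $1/2$ each, and consider the following properties of the noise law.
\begin{itemize}
\item[(N1)] Either (a) $\|\Gamma\eps+g\|$ is not a.s.\ constant for any matrix $\Gamma\ne0$ and vector $g$, or (b) the components of $\eps$ are independent and none is a fair coin.
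\item[(N2)] No nonzero linear combination of the components of $\eps$ is essentially bounded, and no linear combination of the components of $w$ is a fair coin.
\end{itemize}
Property (N1a) holds if the law of $\eps$ has a nonzero absolutely continuous part. Property (N2) implies (N1a), and it holds if $w$ has full support. We show that under (N1), stochastic stability in the weight $Q$ is equivalent to (L), and that for independent components the fair coin is a true exception. We also show that $\cP_Q(0)<\infty$ is equivalent to (L$_0$) for all systems if and only if (N2) holds. None of these statements restricts the system matrices.

Several tools come from earlier work. The positive-operator treatment of perturbed Lyapunov equations is that of \cite{FH,DC}. The construction of $\nu$ is the standard backward iteration for random maps that contract in mean \cite{DF,WS}. The comparison of a state-dependent volatility model with its homogeneous part on the unit sphere follows Cline and Pu \cite{CP}, who obtain ergodicity and moment conditions for threshold AR-ARCH models with a scalar noise of positive density.

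The difficult case for necessity is spectral radius one. Its closest relatives are in the tail theory of Kesten \cite{Kesten} and Goldie \cite{Goldie}, where a positive tail constant makes the stationary moment of critical order infinite. Nonlinear versions are given in \cite{BD,ABB} on the line, and in \cite{Mirek} for maps close to random similarities. The idea that unbounded support decides the critical case comes from that literature, see \cite[Theorem 1.8]{Mirek}. These results do not cover $\Theta$, whose homogeneous part is multidimensional, nonlinear and possibly reducible, and whose noise may be discrete with only two moments. We use an extremal argument on the sphere and a drift inequality instead of renewal theory.

Section \ref{sec:stab} derives the moment estimates, characterizes $\alpha$-stability in Proposition \ref{prop:alpha}, and proves the two necessity results, Propositions \ref{prop:unstable} and \ref{prop:origin}. Section \ref{sec:long} computes the power in Lemma \ref{lem:stationary} and proves the main result, Theorem \ref{thm:main}. Corollaries \ref{cor:state} and \ref{cor:discount} treat state stability and the discounted norm. Section \ref{sec:conclusion} concludes.

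\section{Moment Estimates and Stability}\label{sec:stab}

We need a class of systems that is closed under restrictions and quotients. On a Euclidean space $\X$, consider $x(k+1)=F_{w(k)}(x(k))$ with
\begin{equation}\label{eq:general}
F_w(x)=Ax+Sw+\sum_{i\in J}|z_i(x)|\,\eps_i\,b_i=:Ax+G(x)w ,
\end{equation}
where $J\subseteq\{1,\dots,n\}$, $b_i\in\X$, and the $z_i$ are nonzero linear functionals. Let $s_i$ be the column of $S$ that multiplies $\eps_i$. We identify symmetric matrices with quadratic forms and define
\begin{gather*}
\|x\|^2_{\cL(U)}=\|Ax\|_U^2+\sum_{i\in J}\|z_i(x)b_i\|_U^2,\\
\varpi(U)=\tr(S^\top US),\qquad
\psi_U(x)=2\sum_{i\in J}\langle s_i,Ub_i\rangle|z_i(x)|.
\end{gather*}
System $\Theta$ is the case in which $J=\{1,\dots,n\}$, $z_i(x)=x_i$, $S=[\sigma\ \ \sigma_x]$, and the $b_i$ are the columns of $\bar\sigma_x$. Then $\cL$ and $\varpi$ are as before, and $\psi_U(x)=\langle\cW_d(U),|x|\rangle$. The \emph{homogeneous} system is obtained by setting $S=0$. Its maps and solutions are written $\bar F_w$ and $\bar x(k)$.

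\begin{lemma}\label{lem:moments}
Let $U\succeq0$. Let $x(\cdot),x'(\cdot)$ be solutions of \eqref{eq:general} and let $\bar x(\cdot)$ be the homogeneous solution with $\bar x(0)=x(0)$. Suppose that all three are driven by the same noise, and that the initial states are square integrable and independent of it. Then
\begin{gather}
E\|F_w(x)\|_U^2=\|x\|^2_{\cL(U)}+\psi_U(x)+\varpi(U),\qquad x\in\X,\label{eq:step}\\
E\|x(k)-x'(k)\|_U^2\le E\|x(0)-x'(0)\|^2_{\cL^k(U)},\label{eq:couple}\\
E\|\bar x(k)\|_U^2=E\|x(0)\|^2_{\cL^k(U)},\qquad
\bigl(E\|x(k)-\bar x(k)\|_U^2\bigr)^{1/2}\le\sum_{j<k}\varpi(\cL^j(U))^{1/2}.\label{eq:hom}
\end{gather}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:step} is $\|Ax\|_U^2+\tr(G(x)^\top UG(x))$, and expanding the trace gives the identity. In the same way,
\[
E\|F_w(x)-F_w(x')\|_U^2=\|A(x-x')\|_U^2+\sum_{i\in J}\bigl(|z_i(x)|-|z_i(x')|\bigr)^2\|b_i\|_U^2\le\|x-x'\|^2_{\cL(U)} .
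\]
Iteration gives \eqref{eq:couple}, and iteration of \eqref{eq:step} with $S=0$ gives the first part of \eqref{eq:hom}. Finally,
\[
x(k+1)-\bar x(k+1)=\bar F_{w(k)}(x(k))-\bar F_{w(k)}(\bar x(k))+Sw(k).
\]
If $d_k(U)$ denotes the left side of the inequality in \eqref{eq:hom}, Minkowski's inequality yields $d_{k+1}(U)\le d_k(\cL(U))+\varpi(U)^{1/2}$. Induction completes the proof.
\end{proof}

\subsection{Spectral Reduction and $\alpha$-Stability}

A subspace $\cR$ is \emph{admissible} if it contains the range of $S$, and if $Ax\in\cR$ and $z_i(x)b_i\in\cR$ for all $x\in\cR$ and $i\in J$. Solutions that start in $\cR$ stay there, and $\cL$ acts as a positive operator on the quadratic forms on $\cR$. The smallest admissible subspace is denoted by $\cR_0$. The system is \emph{reachable} if $\cR_0$ is the whole space. For system $\Theta$ put
\[
\rho(\cR)=\limsup_{k\to\infty}\bigl\|\cL^k(Q)|_{\cR}\bigr\|^{1/k},\qquad
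\rho=\rho(\R^n),\qquad \rho_0=\rho(\cR_0).
\]
We use the Perron--Frobenius theorem for cones \cite[Chapter 1]{BP}: a linear map of a nonzero finite-dimensional real space that preserves a closed pointed convex cone with nonempty interior has an eigenvector in that cone whose eigenvalue is the spectral radius.

\begin{lemma}\label{lem:spectral}
Let $\cR$ be admissible for $\Theta$ and let $\alpha>0$.
\begin{enumerate}
\item[i)] If $\rho(\cR)>0$, there are a nonzero form $V\succeq0$ on $\cR$ and a constant $c$ such that $\cL(V)=\rho(\cR)V$ and
\begin{equation}\label{eq:transfer}
E_x\|x(k)\|_V^2\le c+2\sum_{j<n}e_{k+j}(x),\qquad x\in\cR,\ k\ge0 .
\end{equation}
\item[ii)] The series $\sum_k\alpha^k\cL^k(Q)$ converges on $\cR$ iff $\alpha\rho(\cR)<1$. It converges on $\R^n$ iff $(I-\alpha\cL)(U)=Q$ has a solution $U\succeq0$, and its sum is then the smallest such solution.
\item[iii)] $\sum_k\alpha^k\varpi(\cL^k(Q))<\infty$ iff $\alpha\rho_0<1$.
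\end{enumerate}
In particular, {\rm(L)} means $\rho<1$ and {\rm(L$_0$)} means $\rho_0<1$.
\end{lemma}

\begin{proof}
(i) Let $\cN_m\subseteq\cR$ be the kernel of $O_m=\sum_{j<m}\cL^j(Q)|_\cR$. Since $O_{m+1}=Q+\cL(O_m)$ on $\cR$,
\[
\cN_{m+1}=\{x\in\cN_1: Ax\in\cN_m\text{ and }x_ib_i\in\cN_m\text{ for all }i\}.
\]
These subspaces decrease and stay constant once two consecutive ones agree, so $\cN_{n+1}=\cN_n$. Hence $\cL$ preserves the space $\mathbb V$ of forms on $\cR/\cN_n$. This space contains $Q|_\cR$, and $O_n$ is positive definite in it. Each $U\in\mathbb V$ lies between $-tO_n$ and $tO_n$ for some $t$, whence $\|\cL^k(U)\|\le t\sum_{j<n}\|\cL^{k+j}(Q)|_\cR\|$. The spectral radius of $\cL$ on $\mathbb V$ is therefore $\rho(\cR)$. Let $V\succeq0$ be a corresponding eigenvector, scaled so that $V\preceq O_n$. By \eqref{eq:hom}, applied from time $k$,
\[
\bigl(E_x\|x(k)\|^2_{\cL^j(Q)}\bigr)^{1/2}\le e_{k+j}(x)^{1/2}+\sum_{l<j}\varpi(\cL^l(Q))^{1/2}.
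\]
Squaring and summing over $j<n$ gives \eqref{eq:transfer}.

(ii) If $\alpha\rho(\cR)<1$, use the root test. If the series converges and $\rho(\cR)>0$, then $\sum_k\alpha^k\cL^k(V)$ converges because $V\preceq O_n$, so $\alpha\rho(\cR)<1$. On $\R^n$ the sum solves the equation, and any solution $U\succeq0$ dominates all partial sums.

(iii) Put $X_0=0$ and $X_{m+1}=SS^\top+AX_mA^\top+\sum_i(X_m)_{ii}b_ib_i^\top$, so that $\tr(X_mU)=\sum_{j<m}\varpi(\cL^j(U))$. The range of $X_{m+1}$ is spanned by the range of $S$ and the vectors $Ax$ and $x_ib_i$ with $x$ in the range of $X_m$. These ranges increase to $\cR_0$ in at most $n$ steps. Hence $\sum_{j<n}\varpi(\cL^{k+j}(Q))=\tr(X_n\cL^k(Q))$ lies between two fixed positive multiples of $\|\cL^k(Q)|_{\cR_0}\|$, and (ii) applies.
\end{proof}

Although $\Theta$ is nonlinear, it has quotients. Let $V\succeq0$ be a form on an admissible $\cR$ with $\cL(V)\preceq\lambda V$ for some $\lambda$, and let $\cN$ be its kernel. Then $x\in\cN$ implies $Ax\in\cN$ and $x_ib_i\in\cN$. Let $J$ consist of those $i$ for which $x_ib_i\notin\cN$ for some $x\in\cR$. For $i\in J$ we have $b_i\in\cR\setminus\cN$, so $x_i$ vanishes on $\cN$. Consequently the class of $x(k)$ in $\X=\cR/\cN$, normed by $\|\cdot\|_V$, obeys a system \eqref{eq:general} with functionals $z_i(x)=\|b_i\|_Vx_i$ and unit vectors $b_i/\|b_i\|_V$. We call it $\Theta_V$. It is reachable when $\cR=\cR_0$, since preimages of admissible subspaces are admissible.

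If $V\ne0$ and $\cL(V)=\lambda V$, then $\Theta_V$ is \emph{normalized with ratio $\lambda$}. By this we mean that, in the notation of \eqref{eq:general}, $\X\ne\{0\}$, $\|b_i\|=1$, and
\begin{equation}\label{eq:normal}
\|Ax\|^2+\sum_{i\in J}z_i(x)^2=\lambda\|x\|^2 .
\end{equation}
For a normalized system put $\tau=\varpi(I)^{1/2}$ and $m_k(x)=(E_x\|x(k)\|^2)^{1/2}$. One step of \eqref{eq:hom} gives
\begin{equation}\label{eq:onestep}
m_{k+1}(x)\ge\sqrt\lambda\,m_k(x)-\tau ,
\end{equation}
and by induction
\begin{equation}\label{eq:super}
m_k(x)\ge\lambda^{k/2}\Bigl(\|x\|-\frac{\tau}{\sqrt\lambda-1}\Bigr)\qquad\text{if }\lambda>1 .
\end{equation}

These estimates already settle $\alpha$-stability. The condition $r_\sigma(\alpha A)<1$, imposed in \cite[Theorem 2.5]{DC} for $\alpha\ge1$, is not needed.

\begin{proposition}\label{prop:alpha}
For every noise law and every $\alpha>0$, system $\Theta$ is $\alpha$-stable in the weight $Q$ iff $(I-\alpha\cL)(U)=Q$ has a solution $U\succeq0$.
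\end{proposition}

\begin{proof}
By Lemma \ref{lem:spectral}, solvability means $\alpha\rho<1$. By \eqref{eq:hom},
\begin{equation}\label{eq:compare}
\bigl|e_k(x)^{1/2}-\|x\|_{\cL^k(Q)}\bigr|\le\sum_{j<k}\varpi(\cL^j(Q))^{1/2}.
\end{equation}
Suppose $\alpha\rho<1$. If $\alpha\ge1$, the right side is bounded in $k$ and $\sum_k\alpha^k\cL^k(Q)$ converges, which gives the required estimate. If $\alpha<1$, then $e_k(x)=O(\lambda^k)$ for any $\lambda$ with $\max(1,\rho)<\lambda<1/\alpha$.

Conversely, suppose that $\Theta$ is $\alpha$-stable in the weight $Q$. If $\alpha\ge1$, replace $x$ by $tx$, divide by $t^2$ and let $t\to\infty$. By \eqref{eq:compare} we obtain $\sum_{k\le\kappa}\alpha^k\cL^k(Q)\preceq c_0I$ for every $\kappa$. If $\alpha<1$ and $\alpha\rho\ge1$, then $\rho>1$, and \eqref{eq:super} and \eqref{eq:transfer} make $\sum_k\alpha^ke_k(x)$ diverge when $\|x\|_V$ is large.
\end{proof}

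\subsection{Stochastic Stability and the Critical Case}

For a normalized system with ratio one, define
\[
\X_u=\{x:z_i(A^kx)=0\text{ for all }i\in J,\ k\ge0\},\qquad \X_s=\X_u^\perp .
\]
By \eqref{eq:normal}, $A$ maps $\X_u$ isometrically onto itself. Polarization gives $\langle Ax,Ax'\rangle=\langle x,x'\rangle$ for $x\in\X_u$ and all $x'$, so $A$ also preserves $\X_s$. If a complex eigenvector of $A$ has an eigenvalue of modulus at least one, then every $z_i$ vanishes on it by \eqref{eq:normal}, and its real and imaginary parts lie in $\X_u$. Thus $A^k\to0$ on $\X_s$.

We call a nonempty set $K$ \emph{invariant} if $F_w(K)\subseteq K$ for every $w$ in the support of the noise law. At ratio one the homogeneous system conserves the second moment. The next lemma shows that its first moment nevertheless contracts.

\begin{lemma}\label{lem:first}
Assume {\rm(N1)}. For a normalized system with ratio one and $r_\sigma(A)<1$, there are $N\ge1$ and $\theta\in(0,1)$ such that $E_x\|\bar x(N)\|\le\theta\|x\|$ for all $x$.
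\end{lemma}

\begin{proof}
The functions $\phi_k(x)=E_x\|\bar x(k)\|$ are positively homogeneous, and they are Lipschitz by \eqref{eq:couple}. They decrease with $k$ because $E\|\bar F_w(x)\|\le\|x\|$. Suppose the lemma fails. Then the decreasing compact sets $\{x:\|x\|=\phi_k(x)=1\}$ have a nonempty intersection $K$.

Let $x\in K$. The variable $\|\bar F_w(x)\|$ has first and second moments equal to one, so it equals one a.s. Also $E\phi_k(\bar F_w(x))=\phi_{k+1}(x)=1$ for every $k$, so $\bar F_w(x)\in K$ a.s. Since $K$ is closed, this inclusion holds for every $\eps$ in the support of its law. The set $J_1$ of indices $i$ for which $z_i$ is not identically zero on $K$ is nonempty, for otherwise $AK\subseteq K$, contrary to $A^k\to0$. The identity
\[
\Bigl\|Ax+\sum_{i\in J_1}|z_i(x)|\eps_ib_i\Bigr\|=1,\qquad x\in K,
\]
now rules out (N1a).

Assume (N1b). The support of $\eps$ is then a product, and a line meets the unit sphere in at most two points. Hence each $\eps_i$ with $i\in J_1$ takes exactly two values. As it has mean zero and variance one, these are $u_i>0$ and $-1/u_i$, and $u_i\ne1$ because $\eps_i$ is not a fair coin.

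Let $D$ be the diameter of $K$. Take any $x,x'\in K$ at distance $D$, and put $p_i=|z_i(x)|$ and $q_i=|z_i(x')|$. Independently for each $i\in J_1$, draw a pair $(\eta_i,\eta_i')$ from $\{(u_i,-1/u_i),(-1/u_i,u_i)\}$, with probabilities chosen so that $\delta_i=p_i\eta_i-q_i\eta_i'$ has mean zero. The pairs need not have the marginal laws of the noise; only their values matter. We have
\[
E\delta_i^2=(p_iu_i+q_i/u_i)(p_i/u_i+q_iu_i)=(p_i+q_i)^2+(u_i-1/u_i)^2p_iq_i .
\]
The points $Ax+\sum_ip_i\eta_ib_i$ and $Ax'+\sum_iq_i\eta_i'b_i$ belong to $K$, and $(p_i+q_i)^2\ge z_i(x-x')^2$. Taking the mean of their squared distance and using \eqref{eq:normal}, we find
\[
D^2\ge\|A(x-x')\|^2+\sum_{i\in J_1}E\delta_i^2\ge D^2+\sum_{i\in J_1}(u_i-1/u_i)^2p_iq_i .
\]
Thus $z_i(x)z_i(x')=0$ for all $i$, for every pair in $K$ at distance $D$.

Now drive the homogeneous solutions from $x$ and $x'$ by two independent copies of the true noise. By what was just proved,
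\[
E\|\bar x(1)-\bar x'(1)\|^2=\|A(x-x')\|^2+\sum_i(p_i^2+q_i^2)=\|x-x'\|^2=D^2 .
\]
The new pair is therefore a.s.\ at distance $D$, and by induction so are all later pairs. Since $E\bar x(k)=A^kx$, independence gives $D^2=2-2\langle A^kx,A^kx'\rangle$ for every $k$. Hence $D^2=2$, and any two points of $K$ have a nonnegative inner product.

On the other hand, $0=\lim_kE\bar x(k)$ lies in the convex hull of $K$, which is compact. Write $0=\sum_jt_jv_j$ as a finite convex combination of points $v_j\in K$. Then $0=\|\sum_jt_jv_j\|^2\ge\sum_jt_j^2>0$, a contradiction.
\end{proof}

The term $\psi_I$ in \eqref{eq:step} may be negative and may remove energy at a rate proportional to $\|x\|$. Lemma \ref{lem:first} lets us compensate for it.

\begin{lemma}\label{lem:drift}
Under the assumptions of Lemma \ref{lem:first}, $\inf_km_k(x)\to\infty$ as $\|x\|\to\infty$. Moreover, there is $R>0$ such that
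\begin{equation}\label{eq:occupation}
\sum_{l<N}m_{k+l}(x)^2\ge\sum_{j<k}P_x(\|x(j)\|\ge R),\qquad x\in\X,\ k\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:hom} and Lemma \ref{lem:first},
\[
E_x\|x(N)\|\le\theta\|x\|+N\tau,\qquad E_x\|x(N)\|^2\ge\|x\|^2-2N\tau\|x\| .
\]
Put $\beta=(2N\tau+1)/(1-\theta)$ and $h(x)=\|x\|^2-\beta\|x\|$. Then
\[
E_xh(x(N))\ge h(x)+\|x\|-\beta N\tau .
\]
Let $R=\beta(N\tau+1)+1$ and $H=\max\{h-(R^2-\beta R),0\}$. We have $0\le H(x)\le\|x\|^2$. Also $H(x)=0$ for $\|x\|\le R$, and $H(x)=h(x)-(R^2-\beta R)$ for $\|x\|\ge R$. Treating the two regions separately gives $E_xH(x(N))\ge H(x)+1_{\{\|x\|\ge R\}}$. By the Markov property,
\[
E_xH(x(j+N))\ge E_xH(x(j))+P_x(\|x(j)\|\ge R).
\]
Summation over $j<k$ proves \eqref{eq:occupation}. The same inequality gives $m_{jN}(x)^2\ge H(x)$ for all $j$. By \eqref{eq:onestep}, $m_k(x)\ge H(x)^{1/2}-N\tau$ for all $k$.
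\end{proof}

\begin{proposition}\label{prop:unstable}
If $\Theta$ is stochastically stable in the weight $Q$, then $\rho\le1$. If {\rm(N1)} also holds, then $\rho<1$.
\end{proposition}

\begin{proof}
Suppose $\rho\ge1$, and take $V$ from Lemma \ref{lem:spectral} with $\cR=\R^n$. By \eqref{eq:transfer}, the upper Ces\`aro limit of $m_k(x)^2$ in $\Theta_V$ is bounded uniformly in $x$. For $\rho>1$ this contradicts \eqref{eq:super}.

Let $\rho=1$. For $x\in\X_u$, the solutions from $x$ and from $0$ with the same noise differ by $A^kx$. Hence $\|x\|^2\le2m_k(x)^2+2m_k(0)^2$ for all $k$, and the uniform bound forces $\X_u=\{0\}$. Then $r_\sigma(A)<1$ in $\Theta_V$, and under (N1) Lemma \ref{lem:drift} contradicts the uniform bound.
\end{proof}

\subsection{Energy Growth from the Origin}

Proposition \ref{prop:unstable} relies on large initial states. To treat $x(0)=0$, we must exclude invariant sets that trap the state.

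\begin{lemma}\label{lem:rigid}
Let $K$ be an invariant set of a reachable system \eqref{eq:general}. Suppose that no nonzero linear combination of the components of $\eps$ is essentially bounded. Suppose also that either $0\in K$, or $A^k\to0$ and {\rm(N2)} holds. Then none of the functions $|z_i|$, $i\in J$, is constant on $K$. If $b_i\neq0$ for some $i\in J$, then $K$ is unbounded.
\end{lemma}

\begin{proof}
Let $\ell$ be a linear functional that is bounded on $K$. Then $\ell A$ is bounded on $K$ too, because $\ell(Ax)=E\ell(F_w(x))$. For $x,x'\in K$, the variable
\[
\ell\bigl((G(x)-G(x'))w\bigr)=\sum_{i\in J}\ell(b_i)\bigl(|z_i(x)|-|z_i(x')|\bigr)\eps_i
\]
is bounded, so its coefficients vanish. Therefore
\begin{equation}\label{eq:constant}
\ell G(\cdot)\ \text{ and all the functions }\ \ell(b_i)|z_i(\cdot)|\ \text{ are constant on }K .
\end{equation}

We claim that if $|z_i|$ equals a constant $t$ on $K$, then $t=0$. This is clear when $0\in K$. In the other case, all the functionals $z_iA^j$ are bounded on $K$, so $z_iA^jG(\cdot)$ equals a constant row $g_j^\top$ there. Starting from $x\in K$, we get
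\[
z_i(x(k))=z_i(A^kx)+\sum_{j<k}\langle g_j,w(k-1-j)\rangle\in\{-t,t\}\quad\text{a.s.}
\]
A sum of independent variables of which two are nondegenerate has at least three points in its support. So at most one $g_j$ is nonzero. Call it $g$, with $g=0$ if there is none. Letting $k\to\infty$ gives $|\langle g,w\rangle|=t$ a.s. If $t>0$, then $\langle g,w\rangle/t$ is a fair coin, which (N2) excludes. This proves the claim.

Let $\mathcal M$ be the linear span of $K$. For $x\in K$ it contains $Ax=EF_w(x)$ and the columns of $G(x)=E[F_w(x)w^\top]$. These are the columns of $S$, with $s_i$ replaced by $s_i+|z_i(x)|b_i$ for $i\in J$. If $|z_i|$ is not constant on $K$, it follows that $s_i,b_i\in\mathcal M$. If it is constant, the claim shows that $z_i$ vanishes on $\mathcal M$ and that $s_i\in\mathcal M$. Thus $\mathcal M$ is admissible, and $\mathcal M=\X$ by reachability. Since $z_i\ne0$, the constant case cannot occur. For the last assertion, a bounded $K$ would contradict \eqref{eq:constant} with $\ell=\langle b_i,\cdot\rangle$.
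\end{proof}

The next proof uses the Krylov--Bogoliubov argument \cite[Chapter 12]{MT}. Since $F_w(x)$ is continuous in $(x,w)$, any probability measure that is a weak limit of the averages $\kappa^{-1}\sum_{k<\kappa}\mathrm{Law}(x(k))$, along a sequence $\kappa\to\infty$, is invariant. By the same continuity, its support is an invariant set.

\begin{proposition}\label{prop:origin}
\begin{enumerate}
\item[i)] If $\rho_0>1$ and no nonzero linear combination of the components of $\eps$ is essentially bounded, then $\liminf_k\rho_0^{-k}\sum_{j<n}e_{k+j}(0)>0$.
\item[ii)] If $\rho_0\ge1$ and {\rm(N2)} holds, then $\liminf_\kappa\kappa^{-2}\sum_{k<\kappa}e_k(0)>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $V$ from Lemma \ref{lem:spectral} with $\cR=\cR_0$. The system $\Theta_V$ is normalized with ratio $\rho_0$. It is reachable, so $\tau>0$. By \eqref{eq:transfer}, it suffices to prove the bounds with $m_k(0)^2$ in place of $e_k(0)$.

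(i) If $J$ is empty, then $m_{k+1}(0)^2=\rho_0m_k(0)^2+\tau^2$ and we are done. Otherwise, consider the smallest invariant set containing $0$. It consists of the images of $0$ under finite compositions of maps $F_w$ with $w$ in the support, and it is unbounded by Lemma \ref{lem:rigid}. By continuity, there is $k_0$ such that $\|x(k_0)\|>1+\tau/(\sqrt{\rho_0}-1)$ with positive probability. The Markov property and \eqref{eq:super} finish the proof.

(ii) By (i) we may assume $\rho_0=1$. Replace $V$ by a form of least rank among the nonzero $V'$ with $0\preceq V'\preceq V$ and $\cL(V')=V'$. This preserves \eqref{eq:transfer}, and in $\Theta_V$ the operator $\cL$ now fixes no nonzero singular form $U\succeq0$.

\emph{Case $\X_u=\{0\}$.} Here $r_\sigma(A)<1$ and $J\neq\emptyset$. Let $\mu_\kappa$ be the averaged laws of $x(k)$ from the origin, and take $R$ from Lemma \ref{lem:drift}. Suppose that $\mu_\kappa(\|x\|\ge R)\to0$ along a subsequence. That subsequence is tight, and the support of any limit is a bounded invariant set, contrary to Lemma \ref{lem:rigid}. Hence the right side of \eqref{eq:occupation} is at least $\delta k$ for some $\delta>0$ and all large $k$. Summation over $k$ gives the result.

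\emph{Case $\X_u\ne\{0\}$.} Let $\Pi_u,\Pi_s$ be the orthogonal projections on $\X_u,\X_s$. The operator $\cL$ preserves the space of forms whose kernel contains $\X_u$. Its spectral radius there is at most one, because $\cL(I)=I$. It cannot equal one, by the Perron--Frobenius theorem and the choice of $V$. So $\cL^k(\Pi_s)\to0$ geometrically, and \eqref{eq:hom} shows that $E_0\|\Pi_sx(k)\|^2$ is bounded.

The $z_i$ vanish on $\X_u$, so $\Pi_sx(k)$ obeys a system \eqref{eq:general} on $\X_s$, with data $A|_{\X_s}$, $\Pi_sS$, $\Pi_sb_i$ and $z_i$. This system is reachable, since $\mathcal M\oplus\X_u$ is admissible for $\Theta_V$ whenever $\mathcal M$ is admissible for it. Its averaged laws $\mu_\kappa$ from the origin are tight. Put $f(x)=\tr(G(x)^\top\Pi_uG(x))$, a nonnegative continuous function of $\Pi_sx$. As $A$ commutes with $\Pi_u$ and is isometric on $\X_u$,
\[
m_\kappa(0)^2\ge E_0\|\Pi_ux(\kappa)\|^2=\kappa\int f\,d\mu_\kappa .
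\]
Suppose that the integral tends to zero along a subsequence. Then $f$ vanishes on the support $K$ of a weak limit, that is, $\Pi_uG(x)=0$ on $K$. By Lemma \ref{lem:rigid}, no $|z_i|$ is constant on $K$. Hence $\Pi_ub_i=0$ for all $i\in J$, and $\Pi_uS=0$. This makes $\X_s$ admissible for $\Theta_V$, contrary to reachability. Therefore $m_\kappa(0)^2\ge\delta\kappa$ for some $\delta>0$ and all large $\kappa$.
\end{proof}

\section{The Long-Run Power and its Abel and Ces\`aro Means}\label{sec:long}

We now compute the power. Let $\cR$ be admissible for $\Theta$ with $\rho(\cR)<1$, and let $L=\sum_k\cL^k(Q)|_\cR$. When a matrix is needed, we extend $L$ by zero on $\cR^\perp$. On $\cR$ we have $\cL(L)=L-Q\preceq L$, so the quotient $\Theta_L$ is defined. It is the observed part of the system, and working in it is what makes detectability unnecessary.

For $x\in\cR$, both $\|x\|_Q$ and $\psi_L(x)=\langle\cW_d(L),|x|\rangle$ depend only on the class of $x$. For the first this follows from $Q\preceq L$. In the second, the terms with $i\notin J$ vanish and the others are multiples of $|z_i(x)|$.

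\begin{lemma}\label{lem:stationary}
Let $\rho(\cR)<1$. For every noise law, $\Theta_L$ has a unique invariant probability $\nu$. It has finite second moments, and $\cP^*:=\int\|\xi\|_Q^2\,\nu(d\xi)$ satisfies \eqref{eq:power}. For every $x\in\cR$, we have $\kappa^{-1}\sum_{k<\kappa}\|y(k)\|^2\to\cP^*$ a.s., and
\begin{equation}\label{eq:rate}
\bigl|e_k(x)^{1/2}-(\cP^*)^{1/2}\bigr|\le\|x\|_{\cL^k(Q)}+\sum_{j\ge k}\varpi(\cL^j(Q))^{1/2},\qquad k\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Work in $\Theta_L$ and extend the noise to negative times. The vector $\xi_m=F_{w(-1)}\circ\dots\circ F_{w(-m)}(0)$ has the law of $x(m)$ started from the origin. Applying the same $m$ maps to $Sw(-m-1)$ produces $\xi_{m+1}$, so \eqref{eq:couple} gives
\begin{equation}\label{eq:cauchy}
E\|\xi_{m+1}-\xi_m\|_U^2\le\varpi(\cL^m(U)),\qquad U\in\{L,Q\}.
\end{equation}
The forms $\cL^m(L)=\sum_{j\ge m}\cL^j(Q)|_\cR$ decay geometrically. Hence $\xi_m$ converges in mean square to a measurable function $x^*(0)$ of $w(-1),w(-2),\dots$. Its time shifts $x^*(k)$ form a stationary ergodic sequence, and they solve the recursion by continuity of $F_w$. Let $\nu$ be their common law.

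By \eqref{eq:couple}, $E_x\|x(k)-x^*(k)\|_L^2$ decays geometrically for each $x$. So the law of $x(k)$ converges weakly to $\nu$ from every initial state, which implies uniqueness. It also follows that $\sum_k\|x(k)-x^*(k)\|_Q^2<\infty$ a.s. Birkhoff's theorem for $\|x^*(k)\|_Q^2$ and Minkowski's inequality then give the almost sure limit.

From \eqref{eq:cauchy} with $U=Q$ we get \eqref{eq:rate} for $x=0$. The general case follows because $|e_k(x)^{1/2}-e_k(0)^{1/2}|\le\|x\|_{\cL^k(Q)}$ by \eqref{eq:couple}. Finally, integrate \eqref{eq:step} with $U=L$ against $\nu$. By invariance,
\[
\int\|\xi\|_L^2\,d\nu=\int\bigl(\|\xi\|_L^2-\|\xi\|_Q^2+\psi_L(\xi)\bigr)\,d\nu+\varpi(L),
\]
and this is \eqref{eq:power}.
\end{proof}

\begin{remark}[The correction term]\label{rem:scalar}
Consider the scalar system $x(k+1)=(1+b|x(k)|)\eps(k)$ with $Q=1$ and $0\le b<1$. It satisfies the hypotheses of \cite[Theorem 3.6]{DC}, with $\rho=b^2$ and $L=\varpi(L)=1/(1-b^2)$. If $\gamma=E|\eps|$, then $E|x(k+1)|=\gamma(1+bE|x(k)|)$, and therefore
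\[
\cP^*=\varpi(L)\,\frac{1+b\gamma}{1-b\gamma}.
\]
For Gaussian noise and $b=1/2$, the power is $\frac43(\sqrt{2\pi}+1)/(\sqrt{2\pi}-1)\approx3.10$, while $\varpi(L)=4/3$.

For a fair coin and any $|b|<1$, the solution from the origin has $|x(k)|=(1-b^k)/(1-b)$. So $\cP^*/\varpi(L)=(1+b)/(1-b)$ takes every positive value, and for $b\ge0$ equality holds in \eqref{eq:rate} at $x=0$.

The discrepancy comes from the proof of \cite[Lemma 2.1]{DC}. There, a term that pairs the noise at time $k$ with the signs of $x(k+1)$ is taken to have mean zero, although those signs depend on that noise. The value $\varpi(L)$ is correct when $\cW_d(L)=0$, for example when $\sigma_x=0$.
\end{remark}

The next lemma shows that our conditions on the noise are needed.

\begin{lemma}\label{lem:examples}
Fix $n$, $r$ and a noise law.
\begin{enumerate}
\item[i)] If some $\eps_i$ is a fair coin, there is a system with $Q\succ0$ that is stochastically stable and violates {\rm(L)}.
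\item[ii)] If {\rm(N2)} fails, there is a system with $Q\succ0$ and $\sup_ke_k(0)<\infty$ that violates {\rm(L$_0$)}.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\one=(1,\dots,1)^\top\in\R^n$, let $u\in\R^n$ be a unit vector, and let $g\in\R^{r+n}$. Take $A=a\one\one^\top/n$, $\bar\sigma_x=b\one u^\top$, $S=\one g^\top$ and $Q=I/n$. For $k\ge1$, and also for $k=0$ if $x(0)=0$, we have $x(k)=t(k)\one$ and $e_k=Et(k)^2$, where
\[
t(k+1)=at(k)+b|t(k)|\langle u,\eps(k)\rangle+\langle g,w(k)\rangle .
\]
Moreover $\varpi(\cL^k(Q))=\|g\|^2(a^2+b^2)^k$. So (L$_0$) and (L) both fail if $g\ne0$ and $a^2+b^2\ge1$. Each recursion below is of this kind.

(i) Take $t(k+1)=(|t(k)|-1)\eps_i(k)$. Then $|t(k)|\le\max\{1,|t(1)|-k+1\}$. Dominated convergence gives $\cP_Q(x)\le1$ for every $x$.

(ii) Suppose first that $|\langle u,\eps\rangle|\le M$ a.s.\ for some unit vector $u$. Choose $a\in(0,1)$ with $a^2+M^{-2}>1$, and take
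\[
t(k+1)=at(k)+M^{-1}(|t(k)|-1)\langle u,\eps(k)\rangle .
\]
If $|t(k)|\le1$, then $|t(k+1)|\le a|t(k)|+1-|t(k)|\le1$. Hence $e_k(0)\le1$.

Otherwise $\eps_1$ is unbounded and some linear combination $\zeta$ of the components of $w$ is a fair coin. Take $t(k+1)=(|t(k)|-1)\eps_1(k)+\zeta(k)$, for which $\langle g,w\rangle=\zeta-\eps_1\ne0$. The distance $d(k)$ from $t(k)$ to $\{-1,1\}$ satisfies $d(k+1)\le d(k)|\eps_1(k)|$. Thus $E_0d(k)^2\le1$ and $e_k(0)\le4$.
\end{proof}

We can now state the main result. By ``all systems'' we mean all choices of $A,\sigma_x,\bar\sigma_x,\sigma$ and $Q\succeq0$.

\begin{theorem}[Long-run power and the Lyapunov test]\label{thm:main}
Fix $n$, $r$ and a noise law.
\begin{enumerate}
\item[i)] Suppose that {\rm(L)} holds and put $\cR=\R^n$, or suppose only {\rm(L$_0$)} and put $\cR=\cR_0$. With $L$ and $\nu$ as in Lemma \ref{lem:stationary}, for every $x\in\cR$,
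\begin{align*}
\cP_Q(x)=\lim_{k\to\infty}e_k(x)&=\lim_{\alpha\uparrow1}(1-\alpha)\sum_{k\ge0}\alpha^ke_k(x)\\
&=\cP^*=\varpi(L)+\int\langle\cW_d(L),|\xi|\rangle\,\nu(d\xi).
\end{align*}
The series $\sum_k\alpha^k(e_k(x)-\cP^*)$ converges absolutely for $0<\alpha<\rho(\cR)^{-1/2}$, so its product with $1-\alpha$ tends to zero as $\alpha\to1$ from either side. If $n\ge2$, there are systems satisfying {\rm(L)} for which it diverges at $\alpha=\rho^{-1/2}$ for some $x$.

\item[ii)] If {\rm(N1)} holds, then for all systems
\[
\Theta\text{ is stochastically stable in the weight }Q\iff{\rm(L)}.
\]
When the components of $\eps$ are independent, this equivalence holds for all systems if and only if no component is a fair coin.

\item[iii)] The equivalence
\[
\cP_Q(0)<\infty\iff{\rm(L_0)}
\]
holds for all systems if and only if {\rm(N2)} holds. Under {\rm(N2)}, failure of {\rm(L$_0$)} implies $\sum_{k<\kappa}e_k(0)\ge c\kappa^2$ for some $c>0$ and all large $\kappa$.
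\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:spectral}, $\rho(\cR)<1$. By \eqref{eq:rate}, $e_k(x)-\cP^*=O(\lambda^{k/2})$ for every $\lambda\in(\rho(\cR),1)$. Together with \eqref{eq:power}, this proves all the convergence statements. For the last one, take $Q=I$, $0<a<1$ and
\[
x_1(k+1)=ax_1(k),\qquad x_2(k+1)=(1+|x_1(k)|)\eps_1(k),\qquad x_i(k+1)=0\quad(i>2).
\]
Then $\rho=a^2$, $\cP^*=1$ and $e_{k+1}(x)-1\ge2a^k|x_1|$. The series diverges at $\alpha=1/a$ when $x_1\ne0$.

(ii) Condition (L) implies stability by (i). Under (N1), Proposition \ref{prop:unstable} and Lemma \ref{lem:spectral} give the converse. Independent components with no fair coin satisfy (N1b), and Lemma \ref{lem:examples}(i) covers the remaining independent laws.

(iii) Condition (L$_0$) implies $\cP_Q(0)<\infty$ by (i). If (N2) holds and (L$_0$) fails, then $\rho_0\ge1$. Proposition \ref{prop:origin}(ii) gives the quadratic growth, and so $\cP_Q(0)=\infty$. If (N2) fails, Lemma \ref{lem:examples}(ii) gives a system that violates the equivalence.
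\end{proof}

\begin{remark}[Limits of the converse]\label{rem:converse}
System $\Theta$ is \emph{detectable} in the sense of \cite{DC} if, for some matrix $Y$, the operator $U\mapsto(A+YC)^\top U(A+YC)+\cZ(U)$ has spectral radius less than one. This property does not remove the exception in (ii). Let $\eps_1$ be a fair coin, $C=I$, and
\[
x_1(k+1)=x_2(k),\qquad x_2(k+1)=(|x_1(k)|-1)\eps_1(k).
\]
Here $A^2=0$ and $\cZ^2=0$, so the system is detectable with $Y=-A$. The vector $|x(k)|$ is eventually periodic in $[0,1]^2$, so the Ces\`aro limit exists and is at most $2$. Yet $\cL(I)=I$, and (L) fails.

Independence cannot be dropped from (N1b) either. Let $O$ be Haar distributed on the $2\times2$ orthogonal matrices, and put $\eps=\sqrt2\,(O_{11},O_{21},O_{12},O_{22})$. This vector has zero mean, identity covariance and atomless components. With $x=(v_1,v_1,v_2,v_2)$, the recursion $v(k+1)=O(k)(|v(k)|-(1,1)^\top)$ is realized by a system \eqref{eq:theta} whose state has this form from time one on. It is stochastically stable, because $\|v(k+1)\|^2\le\max\{2,\|v(k)\|^2-2\}$. Its homogeneous part preserves $\|v\|$, so (L) fails for $Q=I$ by \eqref{eq:hom}.
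\end{remark}

\subsection{State Stability and Output $H_2$ Norms}

Detectability is needed only to pass from the output to the whole state. The next corollary gives conditions under which a finite norm implies stability, a question that motivates \cite{DC}.

\begin{corollary}[The long-run norm and stability]\label{cor:state}
\begin{enumerate}
\item[i)] Under {\rm(N1)}, $\Theta$ is stochastically stable iff $r_\sigma(\cL)<1$. If $\Theta$ is detectable, this is also equivalent to {\rm(L)} for $Q=C^\top C$.
\item[ii)] Under {\rm(N2)}, a reachable and detectable system is stochastically stable iff $\cP_Q(0)<\infty$.
\item[iii)] Under {\rm(N2)}, $\cP_Q(x)$ is finite for every $x$ iff {\rm(L$_0$)} holds and the means $\kappa^{-1}\sum_{k<\kappa}\cL^k(Q)$ are bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
For the weight $I$, the proof of Lemma \ref{lem:spectral} gives $\rho=r_\sigma(\cL)$, so the first assertion is Theorem \ref{thm:main}(ii). Clearly $r_\sigma(\cL)<1$ implies (L). The converse under detectability is known \cite{FH}, and we recall the argument. Let $U\succeq0$ solve the equation and suppose $\lambda=r_\sigma(\cL)\ge1$. The adjoint of $\cL$ has an eigenvector $X\succeq0$ for $\lambda$. Then $\tr(QX)=(1-\lambda)\tr(UX)\le0$, so $CX=0$. Hence $X$ remains an eigenvector for $\lambda$ when $A$ is replaced by $A+YC$, contrary to detectability.

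For a reachable system, (L) and (L$_0$) coincide. So (ii) follows from (i) and Theorem \ref{thm:main}(iii). In (iii), condition (L$_0$) is necessary by Theorem \ref{thm:main}(iii). When it holds, the right side of \eqref{eq:compare} is bounded, and the assertion follows.
\end{proof}

\begin{corollary}[The discounted norm]\label{cor:discount}
Let $0<\alpha<1$. If $\alpha\rho_0<1$ and $L_\alpha=\sum_k\alpha^k\cL^k(Q)|_{\cR_0}$, then for every noise law
\[
\sum_{k\ge0}\alpha^kE_0\|y(k)\|^2=\frac{\alpha}{1-\alpha}\varpi(L_\alpha)+\sum_{k\ge0}\alpha^{k+1}\bigl\langle\cW_d(L_\alpha),E_0|x(k)|\bigr\rangle<\infty .
\]
If $\alpha\rho_0\ge1$ and no nonzero linear combination of the components of $\eps$ is essentially bounded, the left side is infinite.
\end{corollary}

\begin{proof}
Let $\alpha\rho_0<1$ and $a_k=\alpha^kE_0\|x(k)\|^2_{L_\alpha}$. Choose $\lambda$ with $\max(1,\rho_0)<\lambda<1/\alpha$. Then $\cL^j(L_\alpha)=O(\lambda^j)$ on $\cR_0$, so \eqref{eq:hom} gives $\alpha^ke_k(0)\le a_k=O((\alpha\lambda)^k)$. Since $\alpha\cL(L_\alpha)=L_\alpha-Q$ on $\cR_0$, identity \eqref{eq:step} gives
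\[
a_{k+1}=a_k-\alpha^ke_k(0)+\alpha^{k+1}\bigl(\varpi(L_\alpha)+E_0\psi_{L_\alpha}(x(k))\bigr).
\]
Sum over $k$, using $a_0=0$ and $a_k\to0$. The last assertion follows from Proposition \ref{prop:origin}(i).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For every noise law, a positive semidefinite solution of the perturbed Lyapunov equation gives geometric convergence of the mean-square output, with no detectability assumption and no separate condition on $A$. The limit is the trace term of \cite{DC} plus a stationary absolute moment, and in general it depends on more than the covariance of the noise.

The discounted equation characterizes $\alpha$-stability for every law, whereas the long-run tests are sensitive to the law. For the norm from the origin, (N2) describes exactly the laws under which the test is valid for all systems. For stochastic stability, the description is exact when the model noise has independent components, and the only exception is the fair coin. For dependent components we have proved only that (N1a) suffices. When (N1) fails, a system is still stable if $\rho<1$ and unstable if $\rho>1$, but we do not decide which individual systems with $\rho=1$ are stable.

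\end{document}
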